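\documentclass{article}

\usepackage{amsmath}

\def\var{\mathop{\rm var}\nolimits}
\def\cov{\mathop{\rm cov}\nolimits}
\def\sgn{\mathop{\rm sgn}\nolimits}

\begin{document}

\title{On the Asymptotic Normality of Steel's Statistics with Ties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle
\begin{abstract}
This note gives a short proof of Scholz's theorem that the Wilcoxon statistics in Steel's
multiple comparison test are jointly asymptotically normal under the randomization
distribution, given the ties. Exchanging two observations reverses the sign of their
comparison and does not affect the comparisons among the other observations.
Up to a small error, this leads to the differential equation of the normal characteristic
function. No projection, no higher moments and no earlier central limit theorem are used.
The same exchange yields the exact means, variances and covariances.
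The proof also covers all pairwise comparisons, needs no balance among the sample sizes,
and gives an explicit error bound for the characteristic function.

\begin{flushleft}
{\bf Keywords}: Multiple Comparisons, Rank Tests, Ties, Randomization, Stein's Method

{\bf AMS Subject Classifications}: 62G10, 62G20, 60F05
\end{flushleft}
\end{abstract}

\section{Introduction and Review}
This note concerns the large sample theory of Steel's test \cite{Steel59}, in which each of $K$
treatment samples is compared with one control sample by a Wilcoxon statistic.
With tied data the test stays distribution free if it is carried out conditionally on the pooled
observations. Limit theorems for sampling from populations, such as those in \cite{MH01}, do not
address this conditional distribution. Scholz \cite{Scholz23} found its first two moments and
proved that it is asymptotically multivariate normal, provided that the sample sizes grow in
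proportion and the share of the most frequent value stays away from one.
His proof generates the randomization from independent uniform variables and computes the
H\'ajek projection on them. It then applies the Lindeberg theorem, and uses the Berry--Esseen theorem
to show that the projection carries almost all of the variance.

The literature on doubly indexed permutation statistics offers three other routes.
The oldest is the theorem of Daniels \cite{Daniels44} on antisymmetric scores, which under
Scholz's conditions applies to each nonzero linear combination of the $K$ statistics.
It is proved by classifying the index patterns that occur in moments of every order;
see also \cite{ZhuChen21}.
A second route splits the statistic into a linear permutation statistic and a remainder,
as in \cite{PMS89} and \cite{ZBCL97}. For rank sums this amounts to the asymptotic equivalence of
pairwise and joint ranking studied in \cite{KR77}. Once the remainder has been bounded,
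normality still has to come from a permutational central limit theorem such as that of
\cite{Hajek61}.
The third route is Stein's method with exchangeable pairs or size biasing,
see \cite{Fulman04}, \cite{CV07}, \cite{FR15} and \cite{LSX26}.
For the statistics they treat, these papers obtain Berry--Esseen or moderate deviation bounds,
which we do not attempt. They need a general approximation theorem
together with an estimate for the fluctuation of a conditional expectation.

The purpose of this note is to show that the theorem can be proved directly in about a page.
A centered Wilcoxon statistic is a sum of signs, one for each pair of observations compared.
Fix a pair and delete all terms that involve either of its members. What is left need not be independent
of the sign of that pair, but given what is left, the sign still has mean exactly zero.
One Taylor expansion then shows that the characteristic function nearly satisfies the equation
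$\phi'(t)=-\sigma^2t\phi(t)$. The only limit theorem needed for asymptotic normality is L\'evy's
continuity theorem.

The ingredients have known sources. Deleting the neighbors of a summand is the device of
Stein \cite{Stein72} for locally dependent variables, and its use with characteristic functions
is due to Tikhomirov \cite{Tikh80}. Cancellation by antisymmetry is what drives the moment calculation
in \cite{Daniels44}. Resetting a few values of a random permutation by transpositions is
familiar from Bolthausen \cite{Bolt84}. Chen and R\"ollin \cite{CR10} point out that decoupling of this
kind avoids fourth moments, and in their terms identity (\ref{key}) below is a Stein coupling obtained
by deletion. Our contribution is to let antisymmetry take the place of
independence in the deletion argument, so that the statistic need not be linearized.

\section{Assumptions and Notation}
The pooled observations $w_1,\ldots,w_N$, $N\geq 3$, are regarded as fixed and not all equal.
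Their distinct values occur with multiplicities $d_1,d_2,\ldots$.
Let $\pi$ be a uniformly distributed permutation of $1,\ldots,N$ and put $X_u=w_{\pi(u)}$.
Cut $1,\ldots,N$ into consecutive blocks $A_0,\ldots,A_K$ of sizes $n_0,\ldots,n_K\geq 1$,
the smallest size being $n_{\min}$. Sample $k$ consists of the $X_u$ with $u\in A_k$, and sample $0$ is the
control. This describes a randomized experiment without treatment effects. It also describes independent samples
from one population, conditionally on the ordered pooled values.

Write $s_{uv}=\sgn(X_v-X_u)$, with $\sgn(0)=0$. For $k\neq\ell$ the Mann--Whitney statistic
$W^\ast_{k\ell}$ counts the pairs $u\in A_k$, $v\in A_\ell$ with $X_u<X_v$, a tied pair counting one half. Thus
\begin{equation}
W^\ast_{k\ell}-\frac{n_kn_\ell}{2}=\frac12\sum_{u\in A_k}\sum_{v\in A_\ell}s_{uv}.
\label{signs}
\end{equation}
The Wilcoxon midrank sum for these two samples differs from $W^\ast_{k\ell}$ by a constant. We put
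\[
\tau_{k\ell}^2=\var(W^\ast_{k\ell})\qquad\mbox{and}\qquad
Z_{k\ell}=\frac{W^\ast_{k\ell}-n_kn_\ell/2}{\tau_{k\ell}}=-Z_{\ell k}.
\]
Steel's test uses the largest, the smallest or the largest absolute value of $Z_{01},\ldots,Z_{0K}$.

The ties enter only through the probability $q_2$ that $X_1\neq X_2$ and the probability $q_3$ that
$X_1,X_2,X_3$ are not all equal, namely
\[
q_2=1-\frac{\sum_\nu d_\nu(d_\nu-1)}{N(N-1)},\qquad
q_3=1-\frac{\sum_\nu d_\nu(d_\nu-1)(d_\nu-2)}{N(N-1)(N-2)}.
\]
Whatever the value of $X_1$, at least $N-\max_\nu d_\nu$ of the other observations differ from it. Hence
\begin{equation}
q_3\geq q_2\geq 1-\max_\nu d_\nu/N>0.
\label{q}
\end{equation}

\section{Conditional Moments}
Exchanging $\pi(u)$ and $\pi(v)$ preserves the distribution of $\pi$ and reverses the sign of $s_{uv}$.
Therefore $E(s_{uv})=0$, and $E(s_{uv}s_{u'v'})=0$ when the four indices are distinct.
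In particular $E(W^\ast_{k\ell})=n_kn_\ell/2$. By definition $E(s_{uv}^2)=q_2$.
For two pairs with one common index consider
\[
s_{12}s_{13}+s_{21}s_{23}+s_{31}s_{32}.
\]
Up to order, its terms are $1,-1,1$ when $X_1,X_2,X_3$ are distinct, $0,0,1$ when exactly two are tied,
and $0,0,0$ when all are tied. The sum thus has mean $q_3$, and by symmetry
$E(s_{12}s_{13})=E(s_{21}s_{31})=q_3/3$.

The square of the double sum in (\ref{signs}) contains $n_kn_\ell$ squares and
$n_kn_\ell(n_k+n_\ell-2)$ products with exactly one common index. This and (\ref{q}) give
\begin{equation}
\tau_{k\ell}^2=\frac{n_kn_\ell}{12}\left[3q_2+(n_k+n_\ell-2)q_3\right]
\geq\frac{q_2\,n_kn_\ell^2}{12}.
\label{var}
\end{equation}
For distinct $k,\ell,m$ the same count gives
\begin{equation}
\cov(W^\ast_{k\ell},W^\ast_{km})=\frac{n_kn_\ell n_m}{12}\,q_3,
\label{cov}
\end{equation}
and statistics with no sample in common are uncorrelated. These expressions agree with formulas (3) and (4) of
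\cite{Scholz23}, as one sees from $d^3-d=d(d-1)(d-2)+3d(d-1)$. In standardized form,
\begin{equation}
\cov(Z_{k\ell},Z_{km})=\gamma_{k\ell}\gamma_{km}\qquad\mbox{with}\qquad
\gamma_{k\ell}=\sqrt{\frac{n_\ell}{n_k+n_\ell-2+3q_2/q_3}}\,.
\label{corr}
\end{equation}

\section{Approximate Significance Probabilities\label{Approximate}}
For fixed $K$ and $N\rightarrow\infty$, the conditions in \cite{Scholz23} are
\begin{flushleft}
$C_1$:\quad $n_k/N\rightarrow\rho_k>0$ for $k=0,\ldots,K$,\\
$C_2$:\quad there is an $\epsilon>0$ with $\max_\nu d_\nu/N\leq 1-\epsilon$ for all large $N$.
\end{flushleft}
Let $Z$ be the vector of all $Z_{k\ell}$ with $0\leq k<\ell\leq K$, and let $R$ be its exact covariance matrix.

\medskip\noindent
{\bf Theorem.} {\it For all sample sizes and tie patterns as above, and every real vector
$\lambda=(\lambda_{k\ell})_{k<\ell}$ with $\Lambda=\sum_{k<\ell}|\lambda_{k\ell}|$,
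\begin{equation}
\left|E\left(e^{i\lambda'Z}\right)-e^{-\lambda'R\lambda/2}\right|
\leq\frac{26(K+1)\Lambda^3}{\sqrt{q_2\,n_{\min}}}.
\label{main}
\end{equation}
Under $C_1$ and $C_2$ the matrix $R$ has a limit $R_\infty$, and $Z$ converges in law to
${\cal N}(0,R_\infty)$. In particular, $(Z_{01},\ldots,Z_{0K})$ has a nonsingular normal limit
with means $0$, variances $1$ and correlations}
\[
\sqrt{\frac{\rho_\ell\,\rho_m}{(\rho_0+\rho_\ell)(\rho_0+\rho_m)}}\,,\qquad \ell\neq m.
\]

Inequality (\ref{main}) is proved in the Appendix. To deduce the rest, note that $C_2$ and (\ref{q}) give
$q_2\geq\epsilon$, so that under $C_1$ the right side of (\ref{main}) tends to zero.
Since $0<q_2/q_3\leq 1$, we have $\gamma_{k\ell}^2\rightarrow\rho_\ell/(\rho_k+\rho_\ell)$,
and so $R$ converges. The characteristic function of $Z$ therefore tends pointwise to that of
${\cal N}(0,R_\infty)$, which by L\'evy's continuity theorem implies convergence in law.
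By (\ref{corr}) the covariance matrix of $(Z_{01},\ldots,Z_{0K})$ is the sum of the nonnegative definite matrix
$(\gamma_{0\ell}\gamma_{0m})$ and the diagonal matrix with entries
$1-\gamma_{0\ell}^2\rightarrow\rho_0/(\rho_0+\rho_\ell)>0$. Its limit is thus nonsingular.

The result is phrased in \cite{Scholz23} in terms of nonzero linear combinations of
$W^\ast_{01},\ldots,W^\ast_{0K}$, standardized by their exact mean and variance. Such a variable equals
$\lambda'Z$ with $\lambda'R\lambda=1$, and $\lambda$ stays bounded by the nonsingularity just shown.
Applying (\ref{main}) to $t\lambda$ shows that it tends in law to ${\cal N}(0,1)$.

Now let $V_0,\ldots,V_K$ be independent standard normal variables, with distribution function $\Phi$.
For $n_0\geq2$ the variables
$\gamma_{0\ell}V_0+(1-\gamma_{0\ell}^2)^{1/2}V_\ell$ have the same covariances as the $Z_{0\ell}$.
Conditioning on $V_0$ recovers the quadrature formula of \cite{Scholz23},
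\begin{equation}
P\left(\max_\ell Z_{0\ell}\geq x\right)\approx
1-\int_{-\infty}^\infty\prod_{\ell=1}^K
\Phi\left(\frac{x-\gamma_{0\ell}z}{\sqrt{1-\gamma_{0\ell}^2}}\right)d\Phi(z).
\label{upper}
\end{equation}
The minimum and the two-sided statistic are handled in the same way.

\section{Approximation Quality}
For fixed $K$, the error in (\ref{upper}) tends to zero uniformly in $x$ under the single condition
\begin{equation}
q_2\,n_{\min}\rightarrow\infty,
\label{weak}
\end{equation}
which is weaker than $C_1$ and $C_2$ together. Indeed, every subsequence has a further subsequence along which the
bounded matrices $R$ converge. Along it, by (\ref{main}), the law of $Z$ and ${\cal N}(0,R)$ have the same normal limit.
A maximum of finitely many standard normal variables has no atoms, so both sides of (\ref{upper})
converge to the same continuous tail function. By monotonicity the convergence is uniform.

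Condition (\ref{weak}) is needed already for $K=1$ and data with two distinct values.
If $H$ of the $d_2$ larger observations fall in the treatment sample, then (\ref{signs}) equals
$(NH-n_1d_2)/2$. Here $H$ is hypergeometric with variance $q_2n_0n_1/(2N)\leq q_2n_{\min}/2$.
An integer valued variable can have a normal limit after standardization only if its variance tends to infinity.

\section{All Pairwise Comparisons}
The tests of \cite{Dwass60} and \cite{Steel60} compare every pair of samples. Scholz \cite{Scholz23}
suggested, without proof, that asymptotic normality extends to them. This is contained in the Theorem, since $Z$
includes all pairs. A comparison of covariances shows that under $C_1$ and $C_2$ the $Z_{k\ell}$ converge jointly to
\[
\frac{\sqrt{\rho_k}\,V_\ell-\sqrt{\rho_\ell}\,V_k}{\sqrt{\rho_k+\rho_\ell}},\qquad 0\leq k<\ell\leq K,
\]
whatever the ties. When all $\rho_k$ are equal, $\sqrt2\max|Z_{k\ell}|$ therefore tends in law to the range of
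$V_0,\ldots,V_K$.

\section*{Appendix}
By (\ref{signs}), any linear combination of the $Z_{k\ell}$ is a weighted sum of signs
\[
T=\sum_\alpha Y_\alpha,\qquad Y_\alpha=b_\alpha s_{uv}\quad\mbox{for }\alpha=\{u,v\},\ u<v,
\]
with real constants $b_\alpha$. Let $\sigma^2=\var(T)$, let $r_u=\sum_{\alpha\ni u}|b_\alpha|$ be the total weight
attached to position $u$, and let $r=\max_u r_u$. We show that every such sum satisfies
\begin{equation}
\left|E\left(e^{iT}\right)-e^{-\sigma^2/2}\right|\leq 5\,r\,q_2\sum_{u=1}^N r_u^2.
\label{general}
\end{equation}

Write $\alpha\sim\beta$ when the two pairs intersect, including the case $\alpha=\beta$, and put
\[
D_\alpha=\sum_{\beta:\,\beta\sim\alpha}Y_\beta,\qquad
L=\sum_{\alpha\sim\beta}E|Y_\alpha Y_\beta|,
\]
where $\sum_{\alpha\sim\beta}$ runs over ordered pairs $(\alpha,\beta)$. Then $|D_\alpha|\leq 2r$, and
$L\leq q_2\sum_u r_u^2$ because $E|Y_\alpha Y_\beta|\leq q_2|b_\alpha b_\beta|$.
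Let $\phi(t)=E(e^{itT})$ for $0\leq t\leq1$.

\medskip\noindent
{\it One exchange.}
For $\alpha=\{u,v\}$ the sum $T-D_\alpha$ involves neither $X_u$ nor $X_v$. Exchanging $\pi(u)$ and $\pi(v)$
leaves it unchanged and reverses the sign of $Y_\alpha$. Hence
\begin{equation}
E\left(Y_\alpha f(T-D_\alpha)\right)=0\qquad\mbox{for every function }f.
\label{key}
\end{equation}
We sum this over $\alpha$ for three choices of $f$. The choice $f=1$ gives $E(T)=0$, and $f(x)=x$ gives
\begin{equation}
\sigma^2=\sum_{\alpha\sim\beta}E(Y_\alpha Y_\beta).
\label{sigma}
\end{equation}
For $f(x)=ie^{itx}$ we use $|e^{-itD_\alpha}-1+itD_\alpha|\leq t^2D_\alpha^2/2\leq t^2r|D_\alpha|$ and
$\phi'(t)=E(iTe^{itT})$ to get
\begin{equation}
\Big|\phi'(t)+t\sum_{\alpha\sim\beta}E\left(Y_\alpha Y_\beta e^{itT}\right)\Big|\leq t^2rL.
\label{taylor}
\end{equation}

\medskip\noindent
{\it Three exchanges.}
For $\alpha\sim\beta$ the product $Y_\alpha Y_\beta$ is a function of the restriction $\pi_B$ of $\pi$ to
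$B=\alpha\cup\beta$, a set of at most three positions. Let $\xi$ and $\eta$ be two possible values of $\pi_B$.
Correcting one entry at a time, we find a product $\theta$ of at most three transpositions with
$\theta\circ\xi=\eta$. The map $\pi\mapsto\theta\circ\pi$ is a bijection from $\{\pi_B=\xi\}$ onto
$\{\pi_B=\eta\}$. It alters at most six of the $X_u$, and so it changes $T$ by at most $6\cdot2r$.
The values of $E(e^{itT}\mid\pi_B)$ therefore lie within $12rt$ of each other, and hence within $12rt$ of their
average $\phi(t)$. It follows that
\begin{equation}
\left|E\left(Y_\alpha Y_\beta e^{itT}\right)-E(Y_\alpha Y_\beta)\,\phi(t)\right|
\leq 12\,r\,t\,E|Y_\alpha Y_\beta|.
\label{decouple}
\end{equation}
Together, (\ref{sigma}), (\ref{taylor}) and (\ref{decouple}) give
$|\phi'(t)+\sigma^2t\phi(t)|\leq13\,t^2rL$. Thus
\[
\left|\phi(1)-e^{-\sigma^2/2}\right|
=\left|\int_0^1\left(\phi'(t)+\sigma^2t\phi(t)\right)e^{-\sigma^2(1-t^2)/2}\,dt\right|
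\leq\frac{13}{3}\,rL,
\]
which proves (\ref{general}).

\medskip\noindent
{\it The weights.}
For $T=\lambda'Z$ we have $\sigma^2=\lambda'R\lambda$. The weight $b_\alpha$ is
$\lambda_{k\ell}/(2\tau_{k\ell})$ when $\alpha$ joins $A_k$ to $A_\ell$, $k<\ell$, and is zero when $\alpha$
lies within one block. Write $|\lambda_{\ell k}|=|\lambda_{k\ell}|$. For $u\in A_k$ the lower bound in (\ref{var}) gives
\[
r_u=\sum_{\ell\neq k}\frac{n_\ell|\lambda_{k\ell}|}{2\tau_{k\ell}}\leq\Lambda\sqrt{\frac{3}{q_2n_k}}\,.
\]
Hence $r\leq\Lambda\sqrt{3/(q_2n_{\min})}$ and $q_2\sum_u r_u^2\leq3(K+1)\Lambda^2$.
Since $15\sqrt3<26$, inequality (\ref{main}) follows from (\ref{general}), and the Theorem is proved.

\end{document}
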